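# Neural Networks With One Wide Layer Have No Setwise Strict Local Minima: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Ding and Sun proved that a fully connected network with a continuous activation has no bad setwise strict local minimum if its last hidden layer has at least as many neurons as there are samples, the loss is convex, and the samples are distinct in some coordinate. We give a half-page proof that uses only compactness and elementary linear algebra. It shows more: such a network has no setwise strict local minimum at all, bad or good. This holds for any data and any loss, and the wide layer may be any hidden layer. An example shows that the compactness required in the definition of a setwise minimum cannot be removed from the theorem.

## 1 Introduction

Wide neural networks can have sub-optimal local minima, so it matters whether these minima can be enclosed by barriers. Li, Ding and Sun [1, Theorem 1] showed that no compact sub-optimal set is enclosed in this way when the last hidden layer is at least as wide as the number of samples. Their theorem allows any depth and any continuous activation.

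Their proof has two stages. For a special class of analytic activations, it shows that the last hidden layer has full rank for almost all weights, using Vandermonde matrices, zero sets of analytic functions and induction over the layers. It then reaches continuous activations through Carleman's approximation theorem and a limit theorem adapted from [3]. Is it necessary to establish full rank at all? We show that it is not, because a rank deficiency already supplies a direction along which the loss is constant.

### 1.1 Main Contributions

We give a direct proof of [1, Theorem 1] that invokes no earlier result on neural networks. Consider the matrix of outputs of the wide layer. If its rows are dependent, the weights of the next layer can move along a line without changing the loss. If its rows are independent, it is square and invertible, so the next layer can cancel any small change in an earlier weight. At a suitable extreme point of a compact set, either move leaves the set at constant loss, which rules out strictness.

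The argument needs no approximation, analyticity, measure theory or convexity. It also removes the assumption on the data and the restriction on the position of the wide layer.

### 1.2 Related Works and Discussions

The revised version [2] of [1] retains the approximation argument. It also treats a wide layer in an earlier position, provided that the later layers have non-increasing widths and monotone activations [2, Theorem 3]. Our theorem contains that extension and needs neither condition. For positively homogeneous activations and one hidden layer, [2, Theorem 5], credited there to a referee, already excludes all setwise strict local minima. In the other direction, [2, Theorem 4] constructs bias-free networks with bad setwise strict local minima at every width below the number of samples. Thus our width assumption cannot be lowered in general.

The closest work in method is that of Nguyen [4, 5]. He excludes strict local minima and bounded valleys by showing that components of level sets, or valleys, are unbounded. His paths move outgoing weights along linear dependencies among neurons, and compensate changes in one layer by inverting matrices to adjust another. These results assume a strictly monotone activation onto $\mathbb R$ and decreasing widths after the wide layer. Venturi, Bandeira and Bruna [6] also exploit dependencies among neurons, and exclude spurious valleys for any continuous activation when there is one hidden layer. Liu, Zhu and Belkin [7, Appendix A] use the constant-loss paths of Lederer [8] to exclude isolated minima in sufficiently wide networks.

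Both kinds of constant-loss move, and their use against strictness, are therefore known. What we add is the observation that a single arbitrarily short move suffices when it starts from an extreme point of the compact set. One never has to reach a full-rank point or construct a descending path. To our knowledge, this proof and the resulting general statement have not appeared before.

### 1.3 Paper Organization

Section 2 fixes the notation. Section 3 states the theorem, derives the result of [1], and gives the example. Section 4 contains the proof, and Section 5 concludes.

## 2 Preliminaries

The network has $H\ge 1$ hidden layers and positive layer widths $d_0,\dots,d_{H+1}$. The $N$ training samples form the columns of $X\in\mathbb R^{d_0\times N}$ and $Y\in\mathbb R^{d_{H+1}\times N}$. The outputs $T_i\in\mathbb R^{d_i\times N}$ of the layers are

$$
T_0=X,\qquad T_i=\sigma_i\big(W_iT_{i-1}+b_i\mathbf 1^\top\big)\quad(1\le i\le H),\qquad T_{H+1}=W_{H+1}T_H,
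$$

where $W_i\in\mathbb R^{d_i\times d_{i-1}}$, $b_i\in\mathbb R^{d_i}$, and $\sigma_i:\mathbb R\to\mathbb R$ acts entrywise. The biases may be trainable or fixed at zero; the proof covers both models. We collect all trainable parameters in $W\in\mathbb R^p$. For a real-valued loss function $l$, the empirical loss is

$$
E(W)=l(Y,T_{H+1}).
$$

Norms and inner products are Euclidean, which for matrices means Frobenius.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1**

- **B1** *There is an index $h\in\{1,\dots,H\}$ with $d_h\ge N$.*
- **B2** *The activations $\sigma_1,\dots,\sigma_H$ are continuous.*

The setting of [1] is the special case in which $h=H$, all activations coincide, $l(Y,\cdot)$ is convex and continuous, and some row of $X$ has distinct entries.

### 3.2 Main Theorem

We use the definitions of Josz et al. [3], as adopted in [1]. Minima are understood to be nonempty.

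**Definition 1 (Setwise strict local minimum)** *A nonempty compact set $K\subset\mathbb R^p$ is a setwise strict local minimum of $f:\mathbb R^p\to\mathbb R$ if, for some $\varepsilon>0$,*

$$
f(x)<f(y)\qquad\text{whenever } x\in K,\ y\notin K,\ \|x-y\|\le\varepsilon. \tag{1}
$$

**Definition 2 (Weakly global function)** *A continuous function $f:\mathbb R^p\to\mathbb R$ is weakly global if each of its setwise strict local minima $K$ is a setwise global minimum, meaning that $\inf_K f\le\inf_{\mathbb R^p\setminus K}f$.*

**Theorem 1** *Under Assumption 1, for any data $(X,Y)$ and any loss function $l$, the empirical loss $E$ has no setwise strict local minimum.*

Taking $K$ to be a single point shows that $E$ has no strict local minimum in the usual sense either. The main theorem of [1] follows at once.

**Corollary 1** *Under Assumption 1, if $l(Y,\cdot)$ is continuous, then $E$ is weakly global. In particular, [1, Theorem 1] holds.*

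**Proof:** $E$ is a composition of continuous maps. By Theorem 1, there is no set on which the condition in Definition 2 could fail. □

Thus the condition defining a weakly global function holds vacuously for wide networks. Local and global minimizers may well exist, but no bounded region has its bottom strictly below its rim.

**Corollary 2** *Under the hypotheses of Corollary 1, $\min_C E=\min_{\partial C}E$ for every nonempty compact set $C\subset\mathbb R^p$.*

**Proof:** Otherwise, the minimizers of $E$ on $C$ form a nonempty compact subset $K$ of the interior of $C$. Some closed $\varepsilon$-neighborhood of $K$ lies in $C$, so $K$ satisfies (1). This contradicts Theorem 1. □

### 3.3 Example of an Unbounded Bad Basin

Our proof relies on the compactness in Definition 1. The following example, which is not needed for the proof, shows that the theorem of [1] is itself false without it.

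**Proposition 1** *There is a bias-free network satisfying all the assumptions of [1], together with a nonempty closed set $K$, such that (1) holds for $f=E$ but $\inf_K E>\inf_{\mathbb R^p} E$.*

**Proof:** Take $(d_0,d_1,d_2,d_3)=(1,1,2,1)$, $X=(1,-1)$, $Y=(1,2)$, the activation $\sigma(z)=\max\{z-1,0\}$, and the squared loss. Writing $w$ for the scalar $W_1$, we have

$$
E=(f_1-1)^2+(f_2-2)^2,\qquad f_1=W_3\,\sigma\big(W_2\,\sigma(w)\big),\qquad f_2=W_3\,\sigma\big(W_2\,\sigma(-w)\big).
$$

Note that $f_1=0$ when $w\le1$, and $f_2=0$ when $w\ge-1$.

The set $K=\{W: f_1=1\}$ is closed and contains $(w,W_2,W_3)=(2,(2,0)^\top,(1,0))$. Since $w>1$ on $K$, every point within distance $1$ of $K$ has $w\ge0$, and hence has loss $(f_1-1)^2+4$. This equals $4$ on $K$ and exceeds $4$ off $K$, so (1) holds with $\varepsilon=1$. However, $E=1$ at $(-2,(2,0)^\top,(2,0))$. □

## 4 Proof of Theorem 1

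Let $K\subset\mathbb R^p$ be nonempty and compact. We find a point of $K$ that is a limit of points outside $K$ with the same loss. Write $w$ for the $(1,1)$ entry of $W_1$, and $A$ for the matrix $W_{h+1}$, where $d_h\ge N$.

**Step 1: Choose an extreme point of $K$.**

Among the points of $K$ with the largest $w$, choose a point $W^*$ with the largest $\|A\|$. Both maxima exist by compactness. Freeze all parameters other than $w$ and $A$ at their values in $W^*$, and write $W^*=(w^*,A^*)$. Then

$$
(w,A)\notin K\quad\text{if } w>w^*,\quad\text{or if } w=w^*\text{ and }\|A\|>\|A^*\|. \tag{2}
$$

The output of layer $h$ is now a $d_h\times N$ matrix $T(w)$, which does not depend on $A$ and is continuous in $w$ by B2. The later layers, and hence $E$, depend on $(w,A)$ only through the product $A\,T(w)$.

**Step 2: Leave $K$ without changing this product.**

*Case 1: the rows of $T(w^*)$ are linearly dependent.* Then there is a nonzero matrix $B$, of the same size as $A$, with $B\,T(w^*)=0$. Replacing $B$ by $-B$ if necessary, assume that $\langle A^*,B\rangle\ge0$. Set

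$$
W(t)=\big(w^*,\ A^*+tB\big),
$$

and note that $\|A^*+tB\|^2\ge\|A^*\|^2+t^2\|B\|^2>\|A^*\|^2$ for $t>0$.

*Case 2: the rows of $T(w^*)$ are linearly independent.* Since $d_h\ge N$, the matrix $T(w^*)$ is square and invertible. By continuity, so is $T(w^*+t)$ for small $t$. Set

$$
W(t)=\big(w^*+t,\ A^*\,T(w^*)\,T(w^*+t)^{-1}\big).
$$

In both cases, for all small $t>0$, the product $A\,T(w)$ at $W(t)$ equals $A^*T(w^*)$, so $E(W(t))=E(W^*)$. Moreover, $W(t)\notin K$ by (2), and $W(t)\to W^*$ as $t\downarrow0$. Hence (1) fails for every $\varepsilon>0$, and $K$ is not a setwise strict local minimum. □

## 5 Conclusions

One hidden layer with at least $N$ neurons excludes every setwise strict local minimum, for any continuous activations, data and loss. This proves the main theorem of [1] in full, and shows that it comes from redundancy in the parameters alone. Our argument produces directions of constant loss only. It does not recover the descending paths that [1] constructs for special analytic activations as an intermediate step, and Proposition 1 shows that unbounded bad basins can remain for general continuous activations.

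## References

[1] D. Li, T. Ding, and R. Sun. Over-parameterized deep neural networks have no strict local minima for any continuous activations. *arXiv:1812.11039*, original version, 2018.

[2] D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: Disappearance of basins. *arXiv:1812.11039*, revised version of [1].

[3] C. Josz, Y. Ouyang, R. Y. Zhang, J. Lavaei, and S. Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. *NeurIPS*, 2018. arXiv:1805.08204.

[4] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019. arXiv:1901.07417.

[5] Q. Nguyen. A note on connectivity of sublevel sets in deep learning. *arXiv:2101.08576*, 2021.

[6] L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. *arXiv:1802.06384*, 2018.

[7] C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *arXiv:2003.00307*, 2020.

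[8] J. Lederer. Optimization landscapes of wide deep neural networks are benign. *arXiv:2010.00885*, 2020.
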